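# Bayes-assisted Confidence Regions without a Prior: Compound Optimality and Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Frequentist, Assisted by Bayes (FAB) confidence region has exact coverage and the least expected volume under a prior that the user must supply. We show that the prior can be dispensed with when $n$ Gaussian means in $\mathbb R^d$ are analyzed together, and we determine the cost. One tuning-free procedure gives each mean a region with exact coverage, whatever the values of the means. If the means lie in $N$ unit balls, its average volume exceeds that of the best FAB rule, chosen with knowledge of the means, by at most $N/n$ times a power of $\log n$. No valid procedure improves on the order $N/n$. Against the stronger benchmark of all valid permutation-equivariant procedures, the minimax regret is $(N/n)^{12-8\sqrt2}$ up to a factor $n^{o(1)}$, and the same procedure attains it. It is also minimax over sparse $\ell_q$ balls, including the constant of the second-order term. The results rest on a quadratic stability inequality for FAB regions, derived from the geometry of the focal point, which requires no smoothness or margin assumption on the prior.

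## 1 Introduction

A study that reports thousands of effects contains much information about which effects are plausible. One would like to use this information to make the confidence regions smaller, while keeping the guarantee that each region covers its own effect with probability $1-\alpha$, however unusual that effect is.

If a prior $\pi$ is given, the *Frequentist, Assisted by Bayes* (FAB) region of Pratt (1961, 1963) does this optimally. It minimizes

$$\mathcal R(\mathcal C,\pi)=\int \mathbb E_\theta[\operatorname{vol}\mathcal C(Y)]\,\pi(d\theta)\tag{1}$$

subject to coverage at every $\theta$. Cortinovis and Caron (2024) showed that this region always contains the posterior mean, its *focal point*, and that heavy-tailed priors keep it bounded under prior–data conflict. They suggest the horseshoe as a default, but any fixed prior is inefficient for effects that it describes poorly.

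Coverage is preserved if the prior is estimated from the other observations. Yu and Hoff (2018) used this fact to obtain asymptotic optimality for normally distributed effects. Woody, Padilla and Scott (2022) proved consistency of a nonparametric version for i.i.d. effects, in a selective setting. Two questions remain open. The first is whether the best FAB rule can be matched for an arbitrary fixed collection of effects, and at what rate. The second is how much better one could do with a valid procedure of any other form. We answer both, in every fixed dimension.

1. **Stability of FAB regions.** Once a small flat component is added, using the wrong prior costs only the squared Hellinger distance between the marginals, up to logarithms and a term due to that component (Theorem 3.1).
2. **Adaptation at the minimax rate.** A single procedure with exact individual coverage matches the best FAB rule up to $N/n$ times a power of $\log n$, where $N$ unit balls cover the means. The order $N/n$ is unavoidable (Theorem 4.1). The procedure is also sharply minimax for sparse means (Theorem 6.1).
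3. **Optimality against all equivariant procedures.** The same procedure has minimax regret against every valid permutation-equivariant competitor, up to a factor $n^{o(1)}$. The rate is $(N/n)^\gamma$ with $\gamma=12-8\sqrt2\approx0.686$ (Theorem 5.1).

These results carry the compound decision theory of Robbins (1951) over to confidence regions with individual coverage. For point estimation, the counterpart of the second result is due to Jiang and Zhang (2009) and Saha and Guntuboyina (2020), whose density estimation bound we use. The comparison of separable and equivariant rules goes back to Hannan and Robbins (1955) and Greenshtein and Ritov (2009), and was refined by Han and Niles-Weed (2024) and Liang and Han (2025).

Section 2 sets up the problem and Section 3 states the stability inequality. Sections 4 and 5 treat the two benchmarks, Section 6 specializes to sparse means, and Section 7 discusses related work and limitations. All proofs are in Sections S1–S5.

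## 2 Compound decision-theoretic framework

Fix $d\ge1$ and $\alpha\in(0,1)$. Let $\varphi$ be the density of $Z\sim\mathcal N(0,I_d)$ and put $\varphi_t=\varphi(\cdot-t)$. The classical region is the ball $B(Y,r)$, where $\Pr(|Z|\le r)=1-\alpha$.

Let $g=f_\pi=\int\varphi_\theta\,\pi(d\theta)$ be the marginal of a possibly improper prior. Let $k_g(t)$ be the $(1-\alpha)$-quantile of $g(Y)/\varphi_t(Y)$ under $Y\sim\varphi_t$. The FAB acceptance and confidence regions are

$$A_g(t)=\{y: g(y)\le k_g(t)\varphi_t(y)\},\qquad \mathcal C_g(y)=\{t:y\in A_g(t)\}.\tag{2}$$

The ratio $g/\varphi_t$ is real analytic. It is nonconstant unless $\pi$ is concentrated at $t$, in which case we take $A_g(t)=B(t,r)$. Hence the coverage is exactly $1-\alpha$.

For a proper prior, the Neyman–Pearson lemma and Fubini's theorem show that $\mathcal C_{f_\pi}$ minimizes (1) among regions with coverage at least $1-\alpha$. We denote the minimum by $\Psi(\pi)$. It is concave and translation invariant in $\pi$. No valid region has, at any parameter value, an expected volume below

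$$\Psi_0=\Psi(\delta_0)=\int\Phi(z_{1-\alpha}-|t|)\,dt,\qquad z_{1-\alpha}=\Phi^{-1}(1-\alpha)$$

(Pratt, 1961; Brown, Casella and Hwang, 1995). For $\alpha=0.05$, $\Psi_0$ is about $85\%$ of the classical volume when $d=1$, and about $2.5\%$ of it when $d=10$.

**Many means.** We observe independent $Y_i\sim\mathcal N(\theta_i,I_d)$, $i=1,\dots,n$, where $n\ge4$ and $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$ is fixed. A procedure $\mathcal C=(\mathcal C_1,\dots,\mathcal C_n)$ consists of jointly measurable regions that may depend on all the data and on auxiliary randomization. It is *valid* if

$$\Pr\nolimits_{\boldsymbol\theta}(\theta_i\in\mathcal C_i)\ge1-\alpha\quad\text{for every } i\text{ and every }\boldsymbol\theta\in(\mathbb R^d)^n.\tag{3}$$

Its risk is $\mathcal R_n(\mathcal C,\boldsymbol\theta)=n^{-1}\sum_i\mathbb E_{\boldsymbol\theta}\operatorname{vol}\mathcal C_i$.

**Two benchmarks.** Let $\pi_{\boldsymbol\theta}=n^{-1}\sum_i\delta_{\theta_i}$. Among valid *separable* procedures, which apply one fixed rule to each $Y_i$, the least risk is $\Psi(\pi_{\boldsymbol\theta})$. This is the risk of the FAB rule with the best possible prior.

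A procedure is *equivariant* if relabeling the observations relabels the regions, in distribution. The stronger benchmark is

$$\mathcal R_n^*(\boldsymbol\theta)=\inf\{\mathcal R_n(\mathcal C,\boldsymbol\theta):\mathcal C\text{ valid and equivariant}\}\le\Psi(\pi_{\boldsymbol\theta}).$$

The competitor in this infimum knows the means up to their order. It may use all observations in each region, and it may be conservative.

**Notations.** $N(\boldsymbol\theta)$ is the least number of closed unit balls that cover $\theta_1,\dots,\theta_n$, and $\Theta_N=\{\boldsymbol\theta:N(\boldsymbol\theta)\le N\}$. The balls may be arbitrarily far apart. We write $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$ and $v_d=\operatorname{vol}B(0,1)$. The positive constants $c$ and $C$ depend only on $d$ and $\alpha$, and may change from line to line.

## 3 Priors with a flat component

Farchione and Kabaila (2008) added a multiple of Lebesgue measure to a point mass to obtain a bounded interval. We add it to an arbitrary prior. The properties studied by Cortinovis and Caron (2024) then hold with a bound that does not depend on that prior.

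**Proposition 3.1.** *Let $\pi'$ be a probability measure, $0<\rho\le1/3$ and $g=f_{\pi'}+\rho$. For every $y$, the region $\mathcal C_g(y)$ contains the focal point $\widehat\theta_g(y)=y+\nabla g(y)/g(y)$, and*

$$\mathcal C_g(y)\subseteq B\Big(y,\sqrt{r^2+2\log(1/\rho)}\Big).$$

*As $|y|\to\infty$, $\mathcal C_g(y)-y$ converges to $B(0,r)$ in Hausdorff distance.*

The next result bounds the cost of using this region when the true prior is a different one.

**Theorem 3.1.** *Let $g=f_{\pi'}+\rho$ be as above, and let $\pi$ be a probability measure concentrated on $N$ unit balls. Then*

$$\mathcal R(\mathcal C_g,\pi)-\Psi(\pi)\le C\Big(\log\frac1\rho\Big)^{5d/2+2}\big\{H^2(f_\pi,f_{\pi'})+N\rho\big\}.$$

A quadratic bound for a plug-in test usually requires a margin assumption, stating that the likelihood ratio is rarely near its threshold (Audibert and Tsybakov, 2007). Here no such condition holds uniformly in $t$, because $g/\varphi_t$ is almost constant over a large set when $t$ is near an isolated atom. Lemma S2.1 shows that this degeneracy occurs only near a discrete set of focal points. A margin condition therefore holds after integration over $t$, for every prior.

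**Remark 3.1.** The flat component cannot be dropped. For $\pi'=\delta_0$ and $\pi=(1-p)\delta_0+p\delta_\mu$, we have $H^2(f_\pi,f_{\pi'})\le2p$, whereas $\mathcal R(\mathcal C_{f_{\pi'}},\pi)\to\infty$ as $|\mu|\to\infty$.

## 4 Adaptive FAB confidence regions

**Definition 4.1.** Split $\{1,\dots,n\}$ uniformly at random into two folds of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For each fold $I$, let $\widehat\pi$ be a measurable maximizer of $\prod_{j\notin I}f_\pi(Y_j)$ over all probability measures $\pi$. For $i\in I$, report

$$\widehat{\mathcal C}_i=\mathcal C_{\widehat g}(Y_i),\qquad \widehat g=f_{\widehat\pi}+1/n.$$

By Proposition 3.1, $\widehat{\mathcal C}_i$ lies within distance $\sqrt{r^2+2\log n}$ of $Y_i$ and reverts to the classical ball as $|Y_i|\to\infty$. Its focal point is a regularized maximum likelihood empirical Bayes estimate, of the type studied by Jiang and Zhang (2009).

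**Theorem 4.1.** *For every $\boldsymbol\theta\in(\mathbb R^d)^n$ and every $i$, we have $\Pr_{\boldsymbol\theta}(\theta_i\in\widehat{\mathcal C}_i)=1-\alpha$, and*

$$\mathcal R_n(\widehat{\mathcal C},\boldsymbol\theta)\le\Psi(\pi_{\boldsymbol\theta})+C\,\frac{N(\boldsymbol\theta)}n(\log n)^{7d/2+3}.\tag{4}$$

*Conversely, for every valid procedure $\mathcal C$ and $1\le N\le n$,*

$$\sup_{\boldsymbol\theta\in\Theta_N}\{\mathcal R_n(\mathcal C,\boldsymbol\theta)-\Psi(\pi_{\boldsymbol\theta})\}\ge c\,\frac Nn.\tag{5}$$

When the means are random, the comparison extends to all valid procedures.

**Corollary 4.1.** *Let the $\theta_i$ be i.i.d. from any probability measure $\pi$. The least expected risk of a valid procedure, which may depend on $\pi$, is $\Psi(\pi)$. Moreover,*

$$\mathbb E\,\mathcal R_n(\widehat{\mathcal C},\boldsymbol\theta)-\Psi(\pi)\le C(\log n)^{7d/2+3}\inf_{x\ge1}\Big\{\frac{x^d}n+\pi(|\theta|>x)\Big\}.$$

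Up to logarithms, the bound is $1/n$ for exponential tails and $n^{-1/2}$ for the univariate horseshoe.

## 5 Extension to equivariant competitors

**Theorem 5.1.** *Let $\gamma=12-8\sqrt2$. For every $\boldsymbol\theta\in(\mathbb R^d)^n$,*

$$\mathcal R_n(\widehat{\mathcal C},\boldsymbol\theta)\le\mathcal R_n^*(\boldsymbol\theta)+e^{C\sqrt{\log n}}\Big(\frac{N(\boldsymbol\theta)}n\Big)^{\gamma}.\tag{6}$$

*Conversely, for every valid procedure $\mathcal C$ and $2\le N\le n$,*

$$\sup_{\boldsymbol\theta\in\Theta_N}\{\mathcal R_n(\mathcal C,\boldsymbol\theta)-\mathcal R_n^*(\boldsymbol\theta)\}\ge e^{-C\sqrt{\log n}}\Big(\frac Nn\Big)^{\gamma}.\tag{7}$$

*The largest gap between the benchmarks, $\sup_{\Theta_N}\{\Psi(\pi_{\boldsymbol\theta})-\mathcal R_n^*(\boldsymbol\theta)\}$, obeys the same two bounds.*

The exponent has the following informal explanation. Suppose that $d=1$ and the means are divided equally between $0$ and $M$. An observation lands nearer the wrong value with probability about $e^{-M^2/8}$. However, the FAB test of $t=(1-1/\sqrt2)M$ accepts observations up to about $2t$, which is beyond the midpoint. This adds about $e^{-(M-2t)^2/2}=e^{-\gamma M^2/8}$ to the expected length.

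An equivariant competitor can avoid most of this cost. It counts the other observations near $0$ and infers which value is missing. Counting becomes reliable when $e^{-M^2/8}$ falls below $1/n$, and the saving at that point is $n^{-\gamma}$. The upper bound says that no arrangement of the means allows a substantially larger saving.

**Remark 5.1.** These configurations produce no comparable gap in point estimation. Rounding to the nearer value is a separable rule with mean squared error at most $M^2e^{-M^2/8}=n^{-1+o(1)}$.

## 6 Application to sparse means

For $0<q<1$, let $\Theta_q(\varepsilon)=\{\boldsymbol\theta:n^{-1}\sum_i|\theta_i|^q\le\varepsilon\}$. Sparsity enters only the risk below. Coverage is still required at every $\boldsymbol\theta$.

**Theorem 6.1.** *Fix $0<q<1$. Suppose that $\varepsilon=\varepsilon_n\to0$ and $n\varepsilon\ge(\log n)^{(1+d/q)(7d/2+3)}$. Then*

$$\inf_{\mathcal C\text{ valid}}\ \sup_{\Theta_q(\varepsilon)}\mathcal R_n(\mathcal C,\boldsymbol\theta)=\Psi_0+(1+o(1))\,\frac{v_d}{2^d}\,\varepsilon\Big(2\log\frac1\varepsilon\Big)^{(d-q)/2}.$$

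*The same expansion holds for $\sup_{\Theta_q(\varepsilon)}\mathcal R_n(\widehat{\mathcal C},\boldsymbol\theta)$.*

Thus $\widehat{\mathcal C}$ approaches Pratt's floor $\Psi_0$ at the optimal rate and with the optimal constant, without knowing $q$ or $\varepsilon$. This is the analogue for confidence regions of the sparse minimax theorem of Donoho and Johnstone (1994). The lower bound uses sparse priors of the same kind as theirs.

## 7 Discussion

Requirement (3) is stronger than the average or marginal coverage targeted by empirical Bayes intervals (Armstrong, Kolesár and Plagborg-Møller, 2022; Kim and Sen, 2026; Xie, 2026). Those intervals can be much shorter, but they may undercover particular means (Hoff, 2022). The nonparametric intervals of Xie (2026) also have a coverage error of logarithmic order. Under (3), the optimal rule depends on the prior only through the marginal density, which makes a nearly parametric rate possible.

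We have not determined the best power of $\log n$ in (4), or the subpolynomial factor in Theorem 5.1. Our procedure uses a random split. Its leave-one-out version also has exact coverage, but we have not proved (4) for it. Unequal or unknown variances are not treated.

---

## S1 Auxiliary results

For $0<\rho\le1/3$, put

$$L=\log(1/\rho),\qquad R=r+\sqrt d+2\sqrt L.$$

Then $L>1$, $3\le R\le C\sqrt L$ and $e^{-R^2/2}\le\rho^2$. Gaussian concentration gives $\Pr(|Z|>R)\le\rho^2$.

Let $\varphi_*$ be the value of $\varphi$ on the sphere of radius $r$. Since $B(t,r)$ has $\varphi_t$-probability $1-\alpha$, every marginal $g$ satisfies

$$k_g(t)\le\varphi_*^{-1}\sup_{B(t,r)}g.\tag{S1}$$

For the marginal $f$ of a finite measure, define

$$b_f(t)=\min\Big\{\int\psi f:\ 0\le\psi\le1,\ \int\psi\varphi_t\ge1-\alpha\Big\}.$$

This is homogeneous and superadditive in $f$, and $\Psi(\pi)=\int b_{f_\pi}(t)\,dt$. For a point mass at the origin, direct calculation gives

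$$k_{p\varphi}(t)=p\exp(-|t|^2/2+z_{1-\alpha}|t|).\tag{S2}$$

**Lemma S1.1.** *If $f=f_0+f_1$ is a sum of two such marginals, then*

$$\int\min\{(k_{f_0}(t)\varphi_t-f_0)_+,f_1\}\le b_f(t)-b_{f_0}(t)\le\int\min\{k_f(t)\varphi_t,f_1\}.$$

*Proof.* For feasible $\psi$ and $k\ge0$, we have $\int\psi f\ge\int\min(k\varphi_t,f)-\alpha k$. Equality holds for $\psi=\mathbf 1_{A_f(t)}$ and $k=k_f(t)$. Hence

$$b_f(t)=\max_{k\ge0}\Big\{\int\min(k\varphi_t,f)-\alpha k\Big\}.$$

Now use $\min(a,f_0+f_1)=\min(a,f_0)+\min\{(a-f_0)_+,f_1\}$. Take $k=k_{f_0}(t)$ for the lower bound and $k=k_f(t)$ for the upper bound. ∎

**Lemma S1.2.** *Let $\mathcal C$ be valid, and let the $\theta_i\sim\pi_i$ be independent. Then $\Pr(t\in\mathcal C_i)\ge b_{f_{\pi_i}}(t)$ for all $t$, and $\mathbb E\operatorname{vol}\mathcal C_i\ge\Psi(\pi_i)$.*

*Proof.* Set $Y_i=y$ and average $\mathbf 1\{t\in\mathcal C_i\}$ over the other observations and the randomization. Call the result $\psi(y)$. Averaging (3) over the other means gives $\int\psi\varphi_t\ge1-\alpha$. By independence, $\Pr(t\in\mathcal C_i)=\int\psi f_{\pi_i}$. Integrate over $t$ for the second claim. ∎

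The following score bound is standard (Jiang and Zhang, 2009).

**Lemma S1.3.** *If $f$ is the marginal of a measure of mass $m\in(0,1]$, then $\sqrt{2\log(m/f)}$ is $1$-Lipschitz, and $|\nabla f|\le\sqrt{2L}\,(f+\rho)$.*

*Proof.* We have $\nabla f(y)/f(y)=\mathbb E[\theta-y\mid y]$. By Jensen's inequality,

$$\exp(|\nabla f/f|^2/2)\le\mathbb E[e^{|\theta-y|^2/2}\mid y]=m\varphi(0)/f\le m/f.$$

This gives the first claim. The second follows because $u\sqrt{2\log(1/u)}$ increases on $(0,1/3]$. ∎

**Lemma S1.4.** *If $f$ and $f'$ are marginals of probability measures, then for every $y$,*

$$\big(\sqrt{f(y)}-\sqrt{f'(y)}\big)^2\le C\rho+CL^{3d/2}\int_{B(y,\sqrt d)}(\sqrt f-\sqrt{f'})^2.$$

*Proof.* Put $w=f+f'+\rho$. By Lemma S1.3, $\log w$ is $2\sqrt{2L}$-Lipschitz. Consider the entire function

$$h(z)=(f-f')(y+z/\sqrt L)/w(y).$$

Since $|\varphi(a+ib)|=\varphi(a)e^{|b|^2/2}$, we have $|h|\le C$ on the complex polydisc of radius $2$.

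Let $P$ consist of the Taylor terms of $h$ of degree less than $m=\lceil L\rceil$ in each variable. Cauchy's estimates give $|h-P|\le C2^{-m}$ on $[-1,1]^d$. The orthonormal Legendre polynomials are uniformly bounded at $0$, so Cauchy–Schwarz gives $P(0)^2\le Cm^d\int_{[-1,1]^d}P^2$. Since $m^d4^{-m}\le C\rho$,

$$h(0)^2\le C\rho+CL^d\int_{[-1,1]^d}h^2.$$

Multiply by $w(y)\le2$ and change variables. As $w$ varies by a bounded factor on the rescaled cube, this proves the asserted inequality with $(f-f')^2/w$ in place of $(\sqrt f-\sqrt{f'})^2$ on both sides. Finally,

$$\frac{(f-f')^2}{2w}\le(\sqrt f-\sqrt{f'})^2\le\rho+\frac{2(f-f')^2}w.\qquad∎$$

## S2 Proofs of Section 3

Fix $g=f_{\pi'}+\rho$, so that $\rho\le g\le1$. Write

$$A(t)=A_g(t),\qquad a_t=k_g(t)\varphi_t,\qquad D_t=\log(g/a_t),\qquad W_t=\min(g,a_t).$$

Up to an affine function, $D_t$ is the logarithm of a Laplace transform. It is therefore convex. Moreover, $A(t)=\{D_t\le0\}$ and $\nabla D_t=\widehat\theta_g-t$.

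### S2.1 Proof of Proposition 3.1

The first claim follows as in Cortinovis and Caron (2024). If $t=\widehat\theta_g(y)$, then $y$ minimizes $D_t$, so it belongs to the nonempty set $A(t)$.

If $y\in A(t)$, then (S1) gives $\rho\le a_t(y)\le e^{(r^2-|y-t|^2)/2}$. This is the stated inclusion.

Finally, $k_g\ge\rho/\varphi_*$ and $g\to\rho$ at infinity. By (S1), $k_g(t)\to\rho/\varphi_*$ as $|t|\to\infty$. Substitution in (2), together with the inclusion, gives the limit. ∎

### S2.2 A margin bound from focal points

Define

$$\omega(t)=\int_{B(t,R)}\Big(1+\frac1{|D_t(y)|+\rho}\Big)dy.$$

**Lemma S2.1.** *The integral of $\omega$ over any ball of radius $3R$ is at most $CL^{d+2}$.*

*Proof.* Choose $r_1$ with $\Pr(|Z|>r_1)=(1-\alpha)/2$. The convex set $A(t)\cap B(t,r_1)$ has volume at least $(1-\alpha)/2$, and its surface area is at most that of $B(t,r_1)$. The volume of a convex body is at most its inradius times its surface area. The set therefore contains a ball of radius $2r_0$, where $r_0>0$ depends only on $d$ and $\alpha$.

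It follows that $B(x,r_0)\subseteq A(t)$ for some $x$ in the lattice $(r_0/\sqrt d)\mathbb Z^d$ with $|x-t|\le r_1$. Since $D_t$ is convex and nonpositive on this ball,

$$\delta:=-D_t(x)\ge r_0|\nabla D_t(x)|=r_0|\widehat\theta_g(x)-t|.\tag{S3}$$

Let $0<u<\delta$. By convexity, $\{D_t\le-u\}$ contains the dilation of $A(t)$ about $x$ by the factor $1-u/\delta$. Likewise, $\{D_t\le u\}$ is contained in the dilation by the factor $1+u/\delta$. Hence

$$\operatorname{vol}\{|D_t|<u\}\le2^d(u/\delta)\operatorname{vol}A(t).$$

Since $A(t)\subseteq B(t,R)$, the set $\{|D_t|<u\}\cap B(t,R)$ has volume at most $CR^d\min(1,u/\delta)$ for every $u>0$. Therefore

$$\int_{B(t,R)}\frac{dy}{|D_t|+\rho}\le CR^d\int_0^\infty\frac{\min(1,u/\delta)}{(u+\rho)^2}\,du=CR^d\,\frac{\log(1+\delta/\rho)}\delta,$$

where the last ratio is read as $1/\rho$ if $\delta=0$. This gives $\omega(t)\le CR^dL/\{\min(1,\delta)+\rho\}$.

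As $t$ ranges over a ball of radius $3R$, at most $CR^d$ lattice points $x$ occur. For each of them,

$$\int_{B(x,r_1)}\frac{dt}{\min(1,r_0|\widehat\theta_g(x)-t|)+\rho}\le CL.$$

By (S3), the integral of $\omega$ is at most $CR^{2d}L^2\le CL^{d+2}$. ∎

We state the resulting comparison for random densities, as Section S4 requires this form.

**Lemma S2.2.** *Fix $t$ and the marginal $f$ of a probability measure. Let $\xi\ge0$ and $\psi\in[0,1]$ be jointly measurable random functions on $\mathbb R^d$, with $\mathbb E\xi=f$ and $\mathbb E\int\psi\varphi_t\ge1-\alpha$. Suppose that $\beta\ge\rho$ and*

$$W_t\,\mathbb E\big(\sqrt{\xi/g}-1\big)^2\le\beta\quad\text{on }B(t,R).$$

*Then $\int_{A(t)}f-\mathbb E\int\psi\xi\le C\beta\,\omega(t)$.*

*Proof.* Put $\ell=(\xi-a_t)_+$ on $A(t)$ and $\ell=(a_t-\xi)_+$ elsewhere. Since $\mathbb E\int(\mathbf 1_{A(t)}-\psi)a_t\le0$,

$$\int_{A(t)}f-\mathbb E\int\psi\xi\le\mathbb E\int(\mathbf 1_{A(t)}-\psi)(\xi-a_t)\le\int\mathbb E\ell.$$

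Write $s=\sqrt{\xi/g}$. If $\ell>0$, then either $g\le a_t<\xi$ or $\xi<a_t<g$. In both cases, $\ell\le W_t|s^2-1|$ and $|\log s|\ge|D_t|/2$. Hence

$$\ell\le W_t(s-1)^2\coth(|D_t|/4)\le W_t(s-1)^2(1+4/|D_t|).$$

We also have $\mathbb E\ell\le\max(f,g)\le1$. Using $\beta\ge\rho$, we obtain on $B(t,R)$

$$\mathbb E\ell\le\min\{1,\beta(1+4/|D_t|)\}\le8\beta\Big(1+\frac1{|D_t|+\rho}\Big).$$

Outside $B(t,R)$ we have $\ell\le a_t$. By (S1), the integral of $a_t$ there is at most $C\rho^2\le C\beta\omega(t)$. ∎

### S2.3 Proof of Theorem 3.1

Let $f=f_\pi$, and let $T$ be the set of points within distance $2R$ of the support of $\pi$. If $t\notin T$, every point of $A(t)$ is more than $R$ away from that support. Also, $T$ is covered by $N$ balls of radius $3R$. Consequently,

$$\int_{T^c}\int_{A(t)}f(y)\,dy\,dt\le v_dR^d\rho^2\le C\rho,\qquad\int_T\omega\le CNL^{d+2}.\tag{S4}$$

For $t\in T$, apply Lemma S2.2 with $\xi=f$ and $\psi=\mathbf 1_{A_f(t)}$. We have $W_t\le g$ and $(\sqrt f-\sqrt g)^2\le2(\sqrt f-\sqrt{f_{\pi'}})^2+2\rho$. Lemma S1.4 therefore allows

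$$\beta(t)=C\rho+CL^{3d/2}\int_{B(t,2R)}(\sqrt f-\sqrt{f_{\pi'}})^2.$$

By (S4), Fubini's theorem and Lemma S2.1,

$$\mathcal R(\mathcal C_g,\pi)-\Psi(\pi)\le C\rho+C\int_T\beta\omega\le CL^{d+2}\{N\rho+L^{3d/2}H^2(f,f_{\pi'})\}.\qquad∎$$

## S3 Proofs of Section 4

### S3.1 Coverage and the upper bound

The function $\widehat g$ used for coordinate $i$ is independent of $Y_i$. Conditioning on it gives exact coverage.

We use the following result of Saha and Guntuboyina (2020, Theorem 2.1 and Corollary 2.2). Consider $m\ge2$ independent observations $\mathcal N(\theta_j,I_d)$ whose means lie in a compact set $S$ and have empirical distribution $\pi$. Let $S^1$ be the set of points within distance $1$ of $S$. Then the nonparametric maximum likelihood estimator satisfies

$$\mathbb E H^2(f_{\widehat\pi},f_\pi)\le C\operatorname{vol}(S^1)(\log m)^{d+1}/m.\tag{S5}$$

Take $\rho=1/n$, $N=N(\boldsymbol\theta)$ and $f=f_{\pi_{\boldsymbol\theta}}$. For a fold $I$, let $\pi_I$ be the empirical distribution of its means and let $f_I=f_{\pi_I}$. Under sampling without replacement, $f_I(y)$ has mean $f(y)$ and variance at most $f(y)/|I|$. Thus

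$$\mathbb E\big(\sqrt{f_I(y)}-\sqrt{f(y)}\big)^2\le\min\{1/|I|,\,2f(y)\}.$$

Use the first bound within distance $R$ of the means, and the second elsewhere. This gives $\mathbb EH^2(f_I,f)\le CNR^d/n$ for either fold.

Let $\widehat\pi$ be fitted on $I^c$. Since $\operatorname{vol}(S^1)\le CN$ for $S=\{\theta_1,\dots,\theta_n\}$, the bound (S5) and the triangle inequality yield

$$\mathbb EH^2(f_I,f_{\widehat\pi})\le CNL^{d+1}/n.$$

Given $I$ and $\widehat\pi$, the average expected volume over $I$ is $\mathcal R(\mathcal C_{\widehat g},\pi_I)$. By Theorem 3.1, its expected excess over $\Psi(\pi_I)$ is at most $CNL^{7d/2+3}/n$. Concavity gives $|I|\Psi(\pi_I)+|I^c|\Psi(\pi_{I^c})\le n\Psi(\pi_{\boldsymbol\theta})$, and (4) follows. ∎

### S3.2 Block configurations

Both lower bounds use the following construction. Fix $\mu\ne0$ and put

$$\pi^p=(1-p)\delta_0+p\delta_\mu,\qquad\Delta(p)=\Psi(\pi^p)-\Psi_0.$$

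The function $\Delta$ is concave, is symmetric about $1/2$, and vanishes at $0$ and $1$.

Divide the indices into $J$ blocks of sizes $m_j\in\{m,m+1\}$, where $m=\lfloor n/J\rfloor$. The means in block $j$ take values in $\{x_j,x_j+\mu\}$. The centers $x_j$ are at mutual distance at least $\Lambda$, and we let $\Lambda\to\infty$ with $n$ fixed.

Fix $\kappa>0$. By Theorem 3.1 with $\pi'=\pi=\pi^p$ and $\rho$ small, there are valid single-observation rules $\mathcal C^p$ with

$$\mathcal R(\mathcal C^p,\pi^p)\le\Psi_0+\Delta(p)+\kappa.\tag{S6}$$

Their regions lie within a distance of the observation that is bounded uniformly in $p$.

Given $p_1,\dots,p_J$, define the *glued rule* as follows. To test $t$, find the nearest center $x_j$ and use the acceptance region of $\mathcal C^{p_j}$, translated by $x_j$. This rule is valid and obeys the same distance bound. At a mean in block $j$, its expected volume therefore differs from that of the translate of $\mathcal C^{p_j}$ by $o(1)$ as $\Lambda\to\infty$, uniformly in $p_1,\dots,p_J$.

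### S3.3 Proof of the lower bound (5)

Take $J=N$ and $|\mu|=1$, so that all block configurations belong to $\Theta_N$. For $t$ near $\mu/2$, the almost everywhere unique optimal acceptance regions against $\delta_0$ and $\delta_\mu$ are different half-spaces. Hence $\Delta(1/2)>0$, and $c_0=\int_0^1\Delta>0$.

Draw the $p_j$ independently and uniformly from $[0,1]$. Given these, draw the means in block $j$ independently from the translate of $\pi^{p_j}$. Lemma S1.2, applied conditionally on the $p_j$, gives $\mathbb E\mathcal R_n(\mathcal C,\boldsymbol\theta)\ge\Psi_0+c_0$.

The fraction $\widehat p_j$ of block $j$ located at $x_j+\mu$ is uniform on $\{0,1/m_j,\dots,1\}$. The trapezoidal rule underestimates the integral of a concave function, so $\mathbb E\Delta(\widehat p_j)\le c_0m_j/(m_j+1)$. The glued rule with parameters $\widehat p_j$ shows that

$$\Psi(\pi_{\boldsymbol\theta})\le\Psi_0+\sum_j\frac{m_j}n\Delta(\widehat p_j)+\kappa+o(1).$$

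Let $\Lambda\to\infty$ and then $\kappa\to0$. The supremum in (5) is at least

$$\frac{c_0}n\sum_j\frac{m_j}{m_j+1}\ge\frac{c_0N}{2n}.\qquad∎$$

### S3.4 Proof of Corollary 4.1

Lemma S1.2 gives the lower bound $\Psi(\pi)$, which the FAB rule for $\pi$ attains. Concavity gives $\mathbb E\Psi(\pi_{\boldsymbol\theta})\le\Psi(\pi)$. Now take expectations in (4), using $N(\boldsymbol\theta)\le Cx^d+\#\{i:|\theta_i|>x\}$. ∎

## S4 Proofs of Section 5

### S4.1 Information carried by the other observations

In this subsection and the next, $\rho=1/n$ and $f=f_{\pi_{\boldsymbol\theta}}$. The letter $K$ denotes a factor $e^{C\sqrt L}$, where $C$ may change from line to line.

Assign the means to the observations by a uniformly random permutation. Let $P_j$ be the law of $U=(Y_2,\dots,Y_n)$ given that index $j$ is assigned to $Y_1$. Then $Y_1$ has density $f$, and the law of $U$ given $Y_1=y$ is

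$$Q_y=\sum_jp_j(y)P_j,\qquad p_j(y)=\frac{\varphi(y-\theta_j)}{nf(y)}.$$

The next proof hides one observation among others that share a common component. This device is familiar from the analysis of shuffled data (Feldman, McMillan and Talwar, 2021).

**Lemma S4.1.** *If $|y-t|\le R$, then $H^2(Q_t,Q_y)\le K/\{n\min_{[t,y]}f\}$, where $[t,y]$ is the line segment.*

*Proof.* The segment can be divided into at most $R+1$ steps of length at most $1$. By the triangle inequality, it suffices to show that

$$H^2(Q_y,Q_{y'})\le\frac K{nf(y)}+\frac K{nf(y')}\qquad\text{whenever }|y-y'|\le1.\tag{S7}$$

Fix $j\ne l$ with $|y-\theta_j|\le R$ and $|y'-\theta_l|\le R$. For a density $h$, let $P[h]$ be the law of a randomly ordered list of independent points, one from $h$ and one from each $\varphi_{\theta_i}$ with $i\notin\{j,l\}$. Thus $P_l=P[\varphi_{\theta_j}]$ and $P_j=P[\varphi_{\theta_l}]$.

Let $\nu$ be $\varphi_{\theta_j}$ conditioned on $B(\theta_j,2R)$. By data processing, $H^2(P_l,P[\nu])\le2\rho^2$.

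Put $n_j=\#\{i:|\theta_i-\theta_j|\le1\}$. For every $i$ counted here, $\varphi_{\theta_i}\ge a\nu$ with $a=\frac12e^{-2R-1/2}$. Each such point with $i\notin\{j,l\}$ can therefore be generated by drawing it from $\nu$ with probability $a$, and from a residual density otherwise. The number $G$ drawn from $\nu$ is binomial with at least $(n_j-2)_+$ trials. Hence $\mathbb E(G+1)^{-1}\le2/(an_j)$.

Let $h$ be uniform on $B(y,1)$. Condition on which points were drawn from $\nu$, and on the values of the remaining points other than the one from $h$. In random order, the $G$ points and the point from $h$ have density

$$\frac1{G+1}\sum_{b=1}^{G+1}\frac h\nu(u_b)$$

with respect to $\nu^{\otimes(G+1)}$. Its variance under that measure is at most $(G+1)^{-1}\int h^2/\nu$. Since $H^2$ is bounded by the $\chi^2$ divergence, data processing gives

$$H^2(P[h],P[\nu])\le\frac2{an_j}\int\frac{h^2}\nu\le\frac K{n_j\varphi(y-\theta_j)}.$$

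The same argument applies to $l$ and $y'$ with the same $h$, because $B(y,1)\subseteq B(y',2)\subseteq B(\theta_l,2R)$. Absorbing the terms $\rho^2$, we obtain

$$H^2(P_j,P_l)\le\frac K{n_j\varphi(y-\theta_j)}+\frac K{n_l\varphi(y'-\theta_l)}.\tag{S8}$$

By joint convexity, $H^2(Q_y,Q_{y'})\le\sum_{j,l}p_j(y)p_l(y')H^2(P_j,P_l)$. Partitioning $B(y,R)$ into cells of diameter at most $1$ shows that

$$\sum_{j:|\theta_j-y|\le R}\frac{p_j(y)}{n_j\varphi(y-\theta_j)}=\frac1{nf(y)}\sum_{j:|\theta_j-y|\le R}\frac1{n_j}\le\frac{CR^d}{nf(y)}.$$

The remaining indices have total weight at most $e^{-R^2/2}/f(y)\le1/\{nf(y)\}$, and for them we use $H^2\le2$. The same bounds hold at $y'$. Together with (S8), they give (S7). ∎

### S4.2 Proof of the upper bounds

Let $N=N(\boldsymbol\theta)$, and let $\mathcal C$ be valid and equivariant. In view of (4), it suffices to prove

$$\Psi(\pi_{\boldsymbol\theta})-\mathcal R_n(\mathcal C,\boldsymbol\theta)\le K(N/n)^\gamma.\tag{S9}$$

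Use the notation of Section S2 with $g=f+\rho$. Under the random assignment, equivariance gives $\mathcal R_n(\mathcal C,\boldsymbol\theta)=\int\Pr(t\in\mathcal C_1)\,dt$.

**Reduction to Lemma S2.2.** Fix $t$ and draw $U\sim Q_t$. Let $\psi(y)$ be the probability, over the auxiliary randomization, that $t\in\mathcal C_1(y,U)$. Put

$$\xi(y)=f(y)\frac{dQ_y}{dQ_t}(U).$$

Then $\mathbb E\xi=f$ and $\mathbb E\int\psi\xi=\Pr(t\in\mathcal C_1)$. The law $\varphi_t\otimes Q_t$ is a mixture of sampling distributions whose first mean is $t$, so validity gives $\mathbb E\int\psi\varphi_t\ge1-\alpha$. Since $(1-\sqrt{f/g})^2\le\rho/g$,

$$W_t(y)\,\mathbb E\big(\sqrt{\xi(y)/g(y)}-1\big)^2\le2W_t(y)H^2(Q_t,Q_y)+2\rho.\tag{S10}$$

**The geometric step.** Let $f^\circ$ be the marginal of the restriction of $\pi_{\boldsymbol\theta}$ to $B(t,2R)$, and let $m=m(t)$ be the mass of that restriction. On $B(t,R)$ we have $f^\circ\le f\le g\le f^\circ+2\rho$. By (S1) and Lemma S1.3, $k_g(t)\le Kg(t)$. Thus, for $y\in B(t,R)$,

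$$W_t(y)\le K(W^\circ+\rho),\qquad W^\circ=\min\{f^\circ(y),\,f^\circ(t)e^{-|y-t|^2/2}\}.\tag{S11}$$

We claim that

$$W^\circ H^2(Q_t,Q_y)\le Km^{1-\gamma}n^{-\gamma}.\tag{S12}$$

This is trivial if $m=0$. Otherwise, put $x(\cdot)=\sqrt{2\log(m/f^\circ(\cdot))}$ and $w=\sqrt{2\log(m/W^\circ)}$. By the definition of $W^\circ$,

$$x(y)\le w,\qquad x(t)^2+|y-t|^2\le w^2.$$

The function $x$ is $1$-Lipschitz by Lemma S1.3. Therefore

$$\max_{[t,y]}x\le\frac{x(t)+|y-t|+x(y)}2\le\frac{1+\sqrt2}2\,w=\frac w{\sqrt\gamma}.$$

Hence $f\ge f^\circ\ge m(W^\circ/m)^{1/\gamma}$ on $[t,y]$. Lemma S4.1 now gives

$$H^2(Q_t,Q_y)\le\min\Big\{2,\frac K{nm(W^\circ/m)^{1/\gamma}}\Big\}\le K(nm)^{-\gamma}\frac m{W^\circ},$$

where we used $\min(a,b)\le a^{1-\gamma}b^\gamma$. This proves (S12).

**Integration.** By (S10)–(S12), Lemma S2.2 applies with $\beta(t)=K\{\rho+m(t)^{1-\gamma}n^{-\gamma}\}$. Let $T$ be as in (S4), with $\pi=\pi_{\boldsymbol\theta}$. Since $\Psi(\pi_{\boldsymbol\theta})\le\mathcal R(\mathcal C_g,\pi_{\boldsymbol\theta})$, the left side of (S9) is at most $C\rho+C\int_T\beta\omega$.

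We have $\int_T\omega\le KN$ by (S4), and $\int m(t)\omega(t)\,dt\le K$ by Fubini's theorem and Lemma S2.1. Hölder's inequality gives $\int_Tm^{1-\gamma}\omega\le KN^\gamma$. Since $N/n\le(N/n)^\gamma$, (S9) follows. ∎

### S4.3 Proof of the lower bounds

We return to the notation of Section S3.2, with $M=|\mu|$ and $s=\sqrt2-1$.

**Lemma S4.2.** *For $M\ge M_0(d,\alpha)$ and $0<\eta\le1/2$,*

$$\Delta(1/2)\ge e^{-\gamma M^2/8-CM},\qquad\Delta(\eta)\le\eta^se^{-\gamma M^2/8+CM}.$$

*Proof.* Write the marginal of $\pi^p$ as $f=f_0+f_1$, with $f_0=(1-p)\varphi$ and $f_1=p\varphi_\mu$. Then $\Delta(p)=\int(b_f-b_{f_0}-b_{f_1})$, and the integrand is nonnegative. Put $t_*=(1-1/\sqrt2)\mu$, so that

$$|t_*|^2=\gamma M^2/8,\qquad|\mu-2t_*|^2=2|t_*|^2,\qquad|\mu-t_*|^2=M^2/2.$$

For the lower bound, take $p=1/2$, $t\in B(t_*,1)$ and $y\in B(2t_*,1)$. By (S2), both $k_{f_0}(t)\varphi_t(y)$ and $f_1(y)$ are at least $e^{-\gamma M^2/8-CM}$. On the other hand,

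$$f_0(y)\le e^{-\gamma M^2/4+CM},\qquad b_{f_1}(t)\le\int_{B(t,r)}f_1\le e^{-M^2/4+CM}.$$

For large $M$, these two quantities are negligible in comparison. Integrating the lower bound of Lemma S1.1 over $t\in B(t_*,1)$ gives the first claim.

For the upper bound, take $p=\eta$. Denote the atoms by $\mu_0,\mu_1$ and their weights by $w_0,w_1$. Given $t$, let $i$ maximize $\sup_{B(t,r)}f_i$, and let $j=1-i$. By (S1),

$$k_f(t)\le Cw_i\exp(-|t-\mu_i|^2/2+r|t-\mu_i|).$$

Lemma S1.1 and the inequality $\min(a,b)\le a^{1-s}b^s$ give

$$b_f(t)-b_{f_i}(t)\le k_f(t)^{1-s}w_j^s\exp\{-s(1-s)|t-\mu_j|^2/2\}.$$

Since $s<1/2$, we have $w_i^{1-s}w_j^s\le\eta^s$. Summing over the two possible values of $i$ and using symmetry,

$$\Delta(\eta)\le C\eta^s\int\exp\Big\{-\frac{1-s}2\big(|t|^2+s|t-\mu|^2\big)+r|t|\Big\}dt.$$

The quadratic part of the exponent equals $-\frac12(1-s^2)|t-t_*|^2-\gamma M^2/8$. As $|t|\le|t-t_*|+M$, the second claim follows. ∎

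Take $J=\lfloor N/2\rfloor$ blocks. The configurations then belong to $\Theta_N$, and $2\le m\le3n/N$. For a constant $C_1$, define $M>0$ and $\eta$ by

$$M^2/8-C_1M=\log m,\qquad\eta=me^{-M^2/8}=e^{-C_1M}.$$

Then $8C_1\le M\le8C_1+\sqrt{8\log m}$. By Lemma S4.2, we can fix $C_1=C_1(d,\alpha)$ so large that $\eta\le1/2$ and

$$3\Delta(\eta)\le\tfrac12\Delta(1/2),\qquad\Delta(1/2)\ge e^{-C\sqrt{\log n}}(N/n)^\gamma.\tag{S13}$$

For any block configuration $\boldsymbol\theta$, we construct a competitor. To form region $i$, round every observation other than $Y_i$ to the nearest of the $2J$ points $x_j,x_j+\mu$. Set $p_j=\eta$ if fewer observations are rounded to $x_j$ than there are means equal to $x_j$, and set $p_j=1-\eta$ otherwise. Apply the glued rule to $Y_i$. This procedure is equivariant. It is valid because the $p_j$ do not depend on $Y_i$.

Suppose that $i$ belongs to block $j$. If no other observation is wrongly rounded to or away from $x_j$, the chosen prior gives weight $1-\eta$ to $\theta_i$. A wrong rounding of this kind has probability at most $m\Phi(-M/2)+o(1)$, which is at most $\eta$ for large $\Lambda$.

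Expected volumes are never below $\Psi_0$. By (S6), the excess over $\Psi_0$ is therefore at most $2\{\Delta(\eta)+\kappa\}$ at the atom of weight $1-\eta$, and at most $\{\Delta(\eta)+\kappa\}/\eta$ at the other atom. Hence

$$\mathcal R_n^*(\boldsymbol\theta)\le\Psi_0+3\Delta(\eta)+3\kappa+o(1)\le\Psi_0+\tfrac12\Delta(1/2)+3\kappa+o(1).\tag{S14}$$

Now draw each mean independently and uniformly from the two atoms of its block. By Lemma S1.2, every valid $\mathcal C$ has $\mathbb E\mathcal R_n(\mathcal C,\boldsymbol\theta)\ge\Psi_0+\Delta(1/2)$. Subtract (S14), let $\Lambda\to\infty$ and $\kappa\to0$, and use (S13). This proves (7).

For the gap between the benchmarks, choose $\boldsymbol\theta$ with every block fraction $\widehat p_j$ in $[1/3,2/3]$. Concavity gives $\Psi(\pi_{\boldsymbol\theta})\ge\Psi_0+\frac23\Delta(1/2)$. The bounds (S13) and (S14) again give the result. ∎

## S5 Proofs of Section 6

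Put $\tau=\sqrt{2\log(1/\varepsilon)}$.

### S5.1 Upper bound in Theorem 6.1

Let $g=\varphi+\rho$ with $\rho=\varepsilon\tau^{-5d-4}$, so that $\sqrt{2L}\sim\tau$. Put $V(\theta)=\mathbb E\operatorname{vol}\mathcal C_g(\theta+Z)$. Theorem 3.1 with $\pi=\pi'=\delta_0$ gives $V(0)\le\Psi_0+C\varepsilon$.

Let $u=u(y)=\min(|y|,\sqrt{2L})$. If $t\in\mathcal C_g(y)$, then (S1) gives

$$\max(\rho,ce^{-u^2/2})\le g(y)\le C\big(\rho+e^{-(|t|-r)_+^2/2}\big)e^{-|y-t|^2/2}.$$

Thus either $|y-t|\le C$ or $|t|^2+|y-t|^2\le(u+C)^2$. In the second case, the identity $|t|^2+|y-t|^2=2|t-y/2|^2+|y|^2/2$ and the bound $|y|\ge u$ imply $|t-y/2|\le u/2+C$. Consequently,

$$\operatorname{vol}\mathcal C_g(y)\le v_d\{u(y)/2+C\}^d+C.$$

This is at most $C(1+|y|)^d$, so $\nabla V$ is bounded on the unit ball, uniformly in $\rho$. For $|\theta|\le1$ we therefore have $V(\theta)\le V(0)+C|\theta|^q$. Uniformly over $|\theta|\ge1$,

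$$V(\theta)\le v_d2^{-d}u(\theta)^d+Cu(\theta)^{d-1}\le(1+o(1))\,v_d2^{-d}|\theta|^q\tau^{d-q}.$$

Averaging over the means and using $q<d$, we obtain, uniformly on $\Theta_q(\varepsilon)$,

$$\Psi(\pi_{\boldsymbol\theta})\le\Psi_0+(1+o(1))\,v_d2^{-d}\varepsilon\tau^{d-q}.$$

On this set, $N(\boldsymbol\theta)\le Cx^d+n\varepsilon x^{-q}$ for all $x\ge1$. Hence $N(\boldsymbol\theta)\le C(n\varepsilon)^{d/(d+q)}$. By the assumption on $n\varepsilon$, the remainder in (4) is at most $C\varepsilon=o(\varepsilon\tau^{d-q})$. This proves the upper bound for $\widehat{\mathcal C}$. ∎

### S5.2 Lower bound in Theorem 6.1

Fix $\kappa\in(0,1)$. Take $|\mu|=\tau$ and $p=(1-\kappa)\varepsilon\tau^{-q}$. Write the marginal of $\pi^p$ as $f=f_0+f_1$, with $f_0=(1-p)\varphi$ and $f_1=p\varphi_\mu$.

Suppose that $|t-\mu/2|\le(1-\kappa)\tau/2$ and $|y-\mu|\le\sqrt\tau$. Then $|t|^2+|t-\mu|^2\le(1-\kappa/2)\tau^2$. By (S2), uniformly in such $t$ and $y$,

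$$k_{f_0}(t)\varphi_t(y)\ge e^{-(1-\kappa/2)\tau^2/2-o(\tau^2)},\qquad f(y)\le e^{-\tau^2/2+o(\tau^2)}.$$

For large $n$, the integrand in the lower bound of Lemma S1.1 thus equals $f_1(y)$ at these points. Integrating over $y$ and $t$ gives

$$\Psi(\pi^p)\ge(1-p)\Psi_0+(1-o(1))\,p\,v_d\{(1-\kappa)\tau/2\}^d.\tag{S15}$$

Draw the means independently from $\pi^p$. Since $np/\log n\to\infty$, the binomial Chernoff bound gives $\Pr\{\boldsymbol\theta\notin\Theta_q(\varepsilon)\}\le n^{-2}$ for large $n$. By Lemma S1.2, every valid $\mathcal C$ then satisfies

$$\sup_{\Theta_q(\varepsilon)}\mathcal R_n(\mathcal C,\boldsymbol\theta)\ge\int_{|t|\le\log n}\{b_f(t)-n^{-2}\}\,dt\ge\Psi(\pi^p)-o(1/n).$$

The last step uses $b_f(t)\le\int_{B(t,r)}f$ and $\tau\le\sqrt{2\log n}$. Both $p\Psi_0$ and $1/n$ are $o(\varepsilon\tau^{d-q})$. Substituting (S15) and letting $\kappa\to0$ completes the proof. ∎
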